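# On the existence of optimal controls with non-convex costs: generic existence for semilinear parabolic problems and a trichotomy for the bilinear elliptic problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The existence of optimal controls is investigated for quadratic tracking problems with a compact set of control values and an arbitrary bounded, lower semi-continuous cost of the control. For scalar semilinear parabolic equations whose nonlinearity is twice differentiable in the state and satisfies standard bounds, an optimal control exists for a Baire-generic target. No convexity and no special control mechanism are required.

The corresponding statement for elliptic equations is false. For the bilinear elliptic problem with non-negative source and controls, a complete classification is given. According to the signs of the slopes of the convex envelope of the cost, on the intervals where it differs from the cost, optimal controls exist for all targets, exist for generic but not all targets, or fail to exist on an open set of targets.

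For the discontinuous cost used to test the sequential quadratic Hamiltonian (SQH) scheme on this elliptic problem, and for every bounded target, either the control values beyond the discontinuity are useless, or no optimal control exists once the upper control bound is large enough.

MSC2020: 49J20, 49J45, 49K20, 35J25, 35K58.

## 1 Introduction

Pontryagin's maximum principle (PMP) requires neither convexity nor continuity of the cost of the control. It has therefore become a basis for numerical methods for non-smooth optimal control problems governed by partial differential equations (PDEs); see [3, 21]. However, these problems are not weakly lower semi-continuous, and they may have no solution [7], [20, Section 4.5].

Breitenbach and Borzì [3] apply their sequential quadratic Hamiltonian (SQH) scheme to seven benchmarks, assuming that optimal controls exist. The first five have a quadratic tracking term, a discontinuous cost of the control, and the following governing models:

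P.1) $-\Delta y=u$;

P.2) $\partial_ty-D\Delta y=u$;

P.3) $-\Delta y+uy=\tilde f$;

P.4) $\partial_ty-D\Delta y+uy=\tilde f$;

P.5) $-\Delta y+y^3=u$.

In [3, Appendix C] they suggest, on the basis of their experiments, that existence might be provable on a suitable admissible set that also permits the PMP characterisation. Our purpose is to determine when this expectation is justified. The cost of the control is any bounded lower semi-continuous function $g$ on a compact set.

For parabolic problems the answer is positive for generic targets. In Theorem 1 we consider $\partial_ty-D\Delta y=f(x,t,y,u)$, where $f$ is twice differentiable in $y$, merely continuous in $u$, and subject to standard bounds. For a residual set of targets, an optimal control exists on the full admissible set and satisfies the PMP. This covers P.2) and P.4).

For P.3), with non-negative source and controls, the answer depends on $g$. Call a gap a maximal open interval on which $g$ is undefined or lies above its convex envelope. The envelope is affine on each gap, and Theorem 5 gives the following trichotomy.

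- If all gaps have negative slope, an optimal control exists for every target.
- If the largest slope is zero, an optimal control exists for generic targets, but not for all.
- If some gap has positive slope, no optimal control exists for an open set of targets in $L^2$.

The cost used in [3] is of the third kind. For this cost, Theorem 11 shows that non-existence is the rule for large control bounds: it occurs for every bounded target for which the values beyond the discontinuity can lower the infimum. This includes the benchmark P.3) of [3] if only its bound $100$ is replaced by a sufficiently large number. With the bound $100$ and different targets, we find an open set of problems in which no control satisfies the PMP. For these, no choice of admissible set can achieve what is suggested in [3].

Existence theorems without convexity for PDE control problems are available under structural conditions; see, e.g., Lou [17] and, for bilinear problems, Mazari, Nadin and Privat [18]. Generic existence has a long history [1, 2, 12], but to compensate for a non-convex dependence on the control these methods perturb that dependence. We keep $f$ and $g$ fixed and vary only the target. The closest result of this kind that we know is the density theorem of Cellina and Mariconda [8] for one-dimensional variational problems.

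Several of our tools are borrowed. The use of continuity points to exclude oscillations comes from the Baire approach to differential inclusions [15]. Lemma 6 is a version of Kelley's test [13] and follows the high-frequency argument of [18]. An elliptic equation for the product of state and adjoint is used in [5] to study the regularity of optimal potentials; we combine it with the $L^1$ technique of Brezis and Strauss [4]. States with a plateau, as in Section 5.2, appear in [6].

The problems are formulated in Section 2. Sections 3 and 4 treat the parabolic and the elliptic case, respectively. Section 5 is a case study of the cost of [3]. One technical estimate is deferred to the Appendix.

## 2 Formulation of the optimal control problems

Let $\Omega\subset\mathbb R^n$ be a bounded, connected Lipschitz domain and $Q:=\Omega\times(0,T)$. We consider, with homogeneous Dirichlet conditions, bounded weak solutions to

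$$\partial_ty-D\Delta y=f(x,t,y,u)\ \text{ in }Q,\qquad y(\cdot,0)=y_0, \tag{1}$$

and to

$$-\Delta y+uy=\tilde f\ \text{ in }\Omega. \tag{2}$$

We put $Z:=Q$ for (1) and $Z:=\Omega$ for (2). The set $U_{ad}$ consists of all measurable $u:Z\to K_U$, and the problem is

$$\min_{u\in U_{ad}}J(u):=\int_Z\tfrac12(y-y_d)^2+g(u)\,dz. \tag{3}$$

An optimal control is a global minimiser. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(Z)$, and $C$ for constants that may change from line to line. Our assumptions are as follows.

**A.1)** The set $K_U\subset\mathbb R^m$ is non-empty and compact, and $g:K_U\to\mathbb R$ is bounded and lower semi-continuous.

**A.2)** In (1), $D>0$ and $y_0\in L^\infty(\Omega)$. The functions $f,\partial_yf,\partial_y^2f$ are measurable in $(x,t)$, continuous in $(y,u)$, and bounded on $Q\times[-r,r]\times K_U$ for every $r$. Further, $y\,f(x,t,y,u)\le C(1+y^2)$.

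**A.3)** For (1), the target $y_d$ belongs to a separable Banach space $Y$, continuously embedded in $L^q(Q)$ for some $q\ge2$ with $q>n/2+1$. For $e\in C_c^\infty(\Omega)$ and $k\in C[0,T]$, the function $k(t)e(x)$ belongs to $Y$ and has norm at most $C_e\|k\|_\infty$.

**A.4)** For (2), $K_U\subset[0,\infty)$, $\tilde f\in L^\infty(\Omega)$, $\tilde f\ge0$, $\tilde f\ne0$, and $y_d\in L^2(\Omega)$.

Examples for A.3) are $L^q(Q)$ with $q$ finite, $C(\overline Q)$, and $C([0,T];C^l(\overline\Omega))$. A set is residual if it contains a dense $G_\delta$ set.

The adjoint variable $p$ has homogeneous Dirichlet values and solves

$$-\partial_tp-D\Delta p=y-y_d+\partial_yf(\cdot,y,u)\,p,\qquad p(\cdot,T)=0, \tag{4}$$

in the parabolic case, and $-\Delta p+up=y-y_d$ in the elliptic case. We call $u\in U_{ad}$ a *PMP control* if, for almost all $z\in Z$, the value $u(z)$ minimises

$$K_U\ni w\mapsto g(w)+p(z)f(z,y(z),w),$$

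where $f=\tilde f-wy$ for (2). This is condition (6) of [3].

## 3 Generic existence for parabolic problems

**Theorem 1.** *Let A.1) to A.3) hold. There is a residual set of targets $y_d\in Y$ for which problem (1), (3) has the following properties.*

*(i) An optimal control $\bar u$ exists, and every optimal control is a PMP control.*

*(ii) The optimal state $\bar y$ is unique. For every minimising sequence $(u_k)$, with states $y_k$, we have $y_k\to\bar y$ and $f(\cdot,y_k,u_k)\to f(\cdot,\bar y,\bar u)$ in $L^2(Q)$.*

*(iii) If $f(z,\bar y(z),\cdot)$ is injective for almost all $z$, then $\bar u$ is unique and every minimising sequence converges to it in $L^2(Q)$.*

Part (iii) applies to P.2), and to P.4) when the state is positive, as it is for the data of [3].

We begin with some standard facts. Let $\mathcal R$ be the set of relaxed controls, that is, measurable families $\nu=(\nu_z)_{z\in Q}$ of probability measures on $K_U$. It is compact and metrisable in the weak-$*$ topology of $L^1(Q;C(K_U))^*$; see [22]. For a family $\mu$ of signed measures, we write $f(z,y,\mu):=\int f(z,y,w)\,d\mu_z(w)$, and similarly for $g$ and $\partial_yf$. Replacing $u$ by $\nu$ in (1), (3) and (4) defines the state $y_\nu$, the cost $\hat J(\nu)$ and the adjoint variable. We put $F_\nu:=f(\cdot,y_\nu,\nu)$.

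By A.2) and comparison, all relaxed states obey a common bound in $L^\infty(Q)$. After a cut-off in $y$, we may thus assume that $f,\partial_yf,\partial_y^2f$ are bounded. By A.3), the adjoint variable is bounded [16, Chapter III].

Let $\mathcal SF$ be the solution to $\partial_tv-D\Delta v=F$ with zero initial and boundary values. The operator $\mathcal S$ is compact on $L^2(Q)$, and

$$\|\partial_t\mathcal SF\|\le\|F\|. \tag{5}$$

Consequently, $\nu_k\to\nu$ in $\mathcal R$ implies $y_{\nu_k}\to y_\nu$ and $F_{\nu_k}\rightharpoonup F_\nu$ in $L^2(Q)$. Since $g$ is an increasing limit of continuous functions, $\hat J$ is lower semi-continuous. Hence relaxed minimisers exist, and $\min\hat J\le\inf J$.

Let $\nu,\nu+\mu\in\mathcal R$, let $y,p$ belong to $\nu$, and put $\delta y:=y_{\nu+\mu}-y$. Testing (4) with $\delta y$ and using Taylor's formula gives

$$\hat J(\nu+\mu)-\hat J(\nu)=\int_Qg(\mu)+p\,f(\cdot,y,\mu)\,dz+\big(p\,\partial_yf(\cdot,y,\mu),\delta y\big)+O(\|\delta y\|^2), \tag{6}$$

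uniformly in $\mu$.

The proof plays two facts against each other. At a generic target, $F_\nu$ is stable under small changes of the target. On the other hand, a genuinely relaxed minimiser can be made to oscillate in time at negligible cost, and an arbitrarily small change of the target rewards this oscillation.

**Lemma 2.** *For $y_d$ in a residual subset of $Y$, all relaxed minimisers have the same state $\bar y$ and the same right-hand side $\bar F$. Moreover, for every $\epsilon>0$, every target sufficiently close to $y_d$ in $Y$ has a relaxed minimiser $\nu'$ with $\|F_{\nu'}-\bar F\|\le\epsilon$.*

*Proof.* The function $y_d\mapsto\min\hat J-\frac12\|y_d\|^2$ is concave and Lipschitz continuous on $Y$. By Mazur's theorem [19], it is Gâteaux differentiable on a residual set. Each relaxed minimiser $\nu$ provides the supergradient $-y_\nu$, and $Y$ is dense in $L^2(Q)$. At a point of differentiability the state is therefore unique, and it determines $\bar F$.

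Let $\Lambda(y_d)$ be the least value of $\|F_\nu\|$ among the relaxed minimisers. Limits of relaxed minimisers for converging targets are relaxed minimisers. Thus this value is attained and $\Lambda$ is lower semi-continuous. It follows that $\Lambda$ is continuous at the points of a residual set.

Let $y_d$ belong to both residual sets, let $y_d^k\to y_d$, and let $\nu_k$ realise $\Lambda(y_d^k)$. Then $F_{\nu_k}\rightharpoonup\bar F$ and $\|F_{\nu_k}\|\to\|\bar F\|$, so the convergence is strong. □

Next, we define the oscillations. Let $h_*:=1$ on $(0,\frac12)$ and $h_*:=-1$ on $(\frac12,1)$. Fix $k_*\in C_c(0,1)$ with

$$|k_*|\le1,\qquad\int_0^1k_*\,dr=0,\qquad c_*:=\int_0^1k_*(r)\min(r,1-r)\,dr>0.$$

For $N\in\mathbb N$, put $\tau:=T/N$, $t_j:=j\tau$ and $I_j:=(t_j,t_{j+1})$, $0\le j<N$. Let $h_j(t):=h_*((t-t_j)/\tau)$ and $k_j(t):=k_*((t-t_j)/\tau)$ on $I_j$, extended by zero. For $\sigma\in\{-1,1\}^N$, put

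$$h_\sigma:=\sum_j\sigma_jh_j,\qquad k_\sigma:=\sum_j\sigma_jk_j.$$

We denote the average over all $\sigma$ by $\mathbb E$. The primitive of $k_\sigma$ vanishes at every $t_j$ and is bounded by $\tau$. Hence (5) gives, for $e\in L^2(\Omega)$,

$$|(k_\sigma e,\mathcal SF)|\le\tau\sqrt T\,\|e\|_{L^2(\Omega)}\|F\|. \tag{7}$$

**Lemma 3.** *Let $\nu\pm\mu\in\mathcal R$, $a:=f(\cdot,y_\nu,\mu)$, $e\in L^2(\Omega)$ and $\nu_\sigma:=\nu+h_\sigma\mu$. Then, as $N\to\infty$,*

$$\mathbb E\big[\hat J(\nu_\sigma)-\hat J(\nu)\big]=o(\tau),\qquad\mathbb E\,(k_\sigma e,\,y_{\nu_\sigma}-y_\nu)=c_*\tau\,(e,a)+o(\tau).$$

The proof is given in Appendix A. Averaging over the signs allows $\mu$ to be merely measurable in $(x,t)$.

*Proof of Theorem 1.* Let $y_d$ be as in Lemma 2 and let $\nu$ be any relaxed minimiser. Put $d(z,w):=f(z,\bar y(z),w)-\bar F(z)$. We claim that

$$\int_{K_U}d(z,w)^2\,d\nu_z(w)=0\quad\text{for almost all }z. \tag{8}$$

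Choose $\gamma>0$ with $\gamma|d|\le1$ and put $\mu_z:=\gamma\,d(z,\cdot)\,\nu_z$. These measures have total mass zero, so $\nu\pm\mu\in\mathcal R$. The function $a$ of Lemma 3 is $\gamma$ times the left-hand side of (8). If (8) fails, there is $e\in C_c^\infty(\Omega)$ with $(e,a)>0$.

Let $\epsilon>0$. By A.3) and Lemma 2, there is $\kappa>0$, independent of $N$ and $\sigma$, such that the target $y_d+\kappa k_\sigma e$ has a relaxed minimiser $\nu'_\sigma$ with $\|F_{\nu'_\sigma}-\bar F\|\le\epsilon$. Up to a constant, the cost of a relaxed control $\nu'$ for this target is $\hat J(\nu')-\kappa(k_\sigma e,y_{\nu'})$. We compare $\nu'_\sigma$ with $\nu_\sigma$ and use $\hat J(\nu'_\sigma)\ge\hat J(\nu)$ to obtain

$$\kappa(k_\sigma e,y_{\nu_\sigma}-\bar y)\le\hat J(\nu_\sigma)-\hat J(\nu)+\kappa(k_\sigma e,y_{\nu'_\sigma}-\bar y).$$

By (7), the last term is at most $\kappa\tau\sqrt T\|e\|_{L^2(\Omega)}\epsilon$. We average over $\sigma$, divide by $\kappa\tau$ and let $N\to\infty$. Lemma 3 yields

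$$c_*(e,a)\le\sqrt T\,\|e\|_{L^2(\Omega)}\,\epsilon.$$

This is false for small $\epsilon$, and (8) is proved.

By (8), for almost all $z$ the set

$$\{w\in K_U:\ d(z,w)=0,\ g(w)\le g(\nu_z)\}$$

is non-empty. Its graph is measurable, so it has a measurable selection $\bar u$. The state of $\bar u$ is $\bar y$, and $J(\bar u)\le\min\hat J$. Thus $\bar u$ is optimal and $\min J=\min\hat J$.

In particular, every optimal control $u$ is a relaxed minimiser. For $v\in U_{ad}$, apply (6) to the Dirac family $\delta_u$ with $\mu=r(\delta_v-\delta_u)$, and let $r\downarrow0$. Since $\|\delta y\|=O(r)$, we obtain

$$\int_Qg(v)+pf(\cdot,\bar y,v)\,dz\ge\int_Qg(u)+pf(\cdot,\bar y,u)\,dz.$$

Choosing for $v$ a measurable pointwise minimiser of the integrand gives the PMP. This proves (i).

Every subsequence of a minimising sequence has a further subsequence along which $\delta_{u_k}$ converges to a relaxed minimiser $\nu$. Then $y_k\to\bar y$, and (8) gives $\int_Qd(z,u_k)^2dz\to0$. This proves (ii). Under the assumption of (iii), (8) forces $\nu=\delta_{\bar u}$, and testing with $|w-\bar u(z)|^2$ gives $u_k\to\bar u$. □

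**Remark 4.** Exceptional targets do occur. For P.2) with $K_U=\{0,1\}$ and $g=0$, let $y_d$ be the state of $u\equiv\frac12$. The infimum is zero and is not attained.

## 4 The bilinear elliptic problem

Throughout this section, A.1) and A.4) hold. Let $\hat g$ be the convex envelope of $g$ on $[\min K_U,\max K_U]$, and let $\partial\hat g$ be its subdifferential relative to this interval. The function $\hat g$ is continuous. The contact set

$$K_0:=\{w\in K_U:\ g(w)=\hat g(w)\}$$

is closed and contains both end points. The components of $[\min K_U,\max K_U]\setminus K_0$ are the *gaps* of $g$. On each gap $\hat g$ is affine [9, Chapter IX], and its derivative there is the *slope* of the gap.

**Theorem 5.** *Under A.1) and A.4), the following holds for problem (2), (3).*

*(i) If all gaps have negative slope, or there is no gap, then an optimal control exists for every $y_d\in L^2(\Omega)$.*

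*(ii) If no gap has positive slope and some gap has slope zero, then an optimal control exists for a residual set of $y_d\in L^2(\Omega)$, but not for every $y_d$.*

*(iii) If some gap has positive slope, then there are $y_d^*\in L^\infty(\Omega)$ and $\gamma>0$ such that no optimal control exists whenever $\|y_d-y_d^*\|<\gamma$. For these targets, every PMP control $u$ satisfies $J(u)\ge\inf J+\gamma$.*

### 4.1 The relaxed problem

Let $\hat U$ be the set of measurable functions with values in $[\min K_U,\max K_U]$. In this section and the next, $\hat J$ denotes the functional (3) on $\hat U$ with $\hat g$ in place of $g$. We write $L_u:=-\Delta+u$, and $y_u$ for the state.

We use the following standard facts [10]. The state $y_u$ is positive in $\Omega$, belongs to $C(\overline\Omega)\cap W^{2,r}_{loc}(\Omega)$ for all $r<\infty$, and decreases when $u$ increases. The adjoint variable belongs to $H^1_0\cap H^2_{loc}$. If $u_k\rightharpoonup u$ in $\hat U$, then $y_{u_k}\to y_u$ in $H^1_0$, in $C(\overline\Omega)$ and in $C^1_{loc}$. If also the targets converge in $L^2$, then the adjoint variables converge in $H^1_0$. Finally, the Laplacian of an $H^2_{loc}$ function vanishes almost everywhere on each of its level sets.

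It follows that $\hat J$ has a minimiser. Any $u\in\hat U$ can be written as $\theta a+(1-\theta)b$, with measurable $a,b:\Omega\to K_0$ and $0\le\theta\le1$, such that $\hat g(u)=\theta g(a)+(1-\theta)g(b)$. Approximating $\theta$ weakly by characteristic functions shows that $\inf J=\min\hat J$. Therefore the optimal controls are exactly the relaxed minimisers with values in $K_0$.

Define the switching function $\varphi:=yp\in H^2_{loc}(\Omega)$. The product rule gives

$$-\Delta\varphi+2u\varphi=R:=p\tilde f+y(y-y_d)-2\nabla y\cdot\nabla p. \tag{9}$$

For $u,v\in\hat U$, the difference $\delta y:=y_v-y_u$ satisfies $L_u\delta y=-(v-u)y_v$. Hence, with $p,\varphi$ belonging to $u$,

$$\hat J(v)-\hat J(u)=\int_\Omega\hat g(v)-\hat g(u)-\varphi(v-u)\,dx-\big(p(v-u),\delta y\big)+\tfrac12\|\delta y\|^2. \tag{10}$$

We call $u\in\hat U$ an *extremal* if $\varphi\in\partial\hat g(u)$ almost everywhere. By (10) and the convexity of $\hat g$, relaxed minimisers are extremals. The PMP controls are exactly the extremals with values in $K_0$. On the set where an extremal lies in a gap of slope $c$, we have $\varphi=c$.

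### 4.2 Gaps of non-positive slope

**Lemma 6.** *A relaxed minimiser takes values in a gap of negative slope only on a null set.*

*Proof.* Suppose otherwise. Then there are $\kappa>0$ and a set $E$ of positive measure on which $y\ge\kappa$ and $u$ stays in a compact subset of a gap of slope $c<0$. For $h\in L^\infty(E)$, extended by zero, let $\zeta\in H^1_0$ solve $L_u\zeta=-hy$.

Take $v=u+rh$ in (10), with $|r|$ small. The first integral vanishes, and $\delta y=r\zeta+O(r^2)$. Thus $(ph,\zeta)\le\frac12\|\zeta\|^2$.

Put $\omega:=1/\max(y,\kappa)$. This function is bounded above and below by positive constants, and it has a bounded gradient. On $E$ we have $p=c/y$ and $h=-L_u\zeta/y$, while $L_u\zeta=0$ outside $E$. Therefore

$$\tfrac12\|\zeta\|^2\ge|c|\,(L_u\zeta,\omega^2\zeta)\ge c_1\|\nabla\zeta\|^2-c_2\|\zeta\|^2,$$

with $c_1,c_2>0$ independent of $h$. So $\|\nabla\zeta\|\le C\|\zeta\|$ on an infinite-dimensional subspace of $H^1_0(\Omega)$. This contradicts Rellich's theorem. □

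**Lemma 7.** *Let $\mathcal K\subset C(\overline\Omega)$ be compact. For $y_d$ in a residual subset of $L^2(\Omega)$, the set $\{y=y_d\}$ is null for every $y\in\mathcal K$.*

*Proof.* Let $N_k$ be the set of targets with $|\{y=y_d\}|\ge1/k$ for some $y\in\mathcal K$. It is closed, as one sees by passing to subsequences that converge almost everywhere and taking the upper limit of the coincidence sets.

Let $\psi\in C(\overline\Omega)$, $\epsilon>0$, and let $l>k|\Omega|$ be an integer. By equicontinuity, we can partition $\Omega$ into finitely many cells on which $y-\psi$ oscillates by less than $\epsilon/l$ for all $y\in\mathcal K$. Split each cell into $l$ parts of equal measure, and put $y_d:=\psi+i\epsilon/l$ on the $i$-th part. Each set $\{y=y_d\}$ meets at most one part of each cell, so $y_d\notin N_k$. Since $|y_d-\psi|\le\epsilon$, the set $N_k$ is nowhere dense. □

### 4.3 Gaps of positive slope

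Where $\varphi$ is positive, equation (9) prevents extremals from oscillating.

**Lemma 8.** *Let $u_k$ be extremals for targets $y_d^k\to y_d$ in $L^2(\Omega)$, and let $u_k\rightharpoonup u$. Then $u$ is an extremal for $y_d$. If its switching function is positive almost everywhere, then $u_k\to u$ in $L^2(\Omega)$.*

*Proof.* We have $\varphi_k\to\varphi$ in $L^2$ and $R_k\to R$ in $L^1$. The control $u_k$ minimises $\int\hat g(v)-\varphi_kv\,dx$ over $\hat U$. This property passes to the limit, which proves the first statement.

By (9), the function $\psi_k:=\varphi_k-\varphi$ satisfies

$$-\Delta\psi_k+2\varphi(u_k-u)=r_k:=R_k-R-2u_k\psi_k,$$

and $r_k\to0$ in $L^1$. The monotonicity of $\partial\hat g$ gives $(u_k-u)\psi_k\ge0$. Let $0\le\chi\in C_c^\infty(\Omega)$. On $\{\psi_k\ne0\}$ we multiply by $\chi\operatorname{sign}\psi_k$ and use Kato's inequality

$$\int_\Omega\chi\operatorname{sign}(\psi_k)\Delta\psi_k\,dx\le\int_\Omega|\psi_k|\Delta\chi\,dx.$$

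On $\{\psi_k=0\}$ we use $\Delta\psi_k=0$. Together, these give

$$2\int_\Omega\chi\varphi|u_k-u|\,dx\le\int_\Omega\chi|r_k|+|\psi_k||\Delta\chi|\,dx\to0.$$

As $\varphi>0$ and the controls are uniformly bounded, the claim follows. □

The relaxed problem need not be convex, so we also require a sufficient condition for global optimality. Its proof is a weighted form of Picone's identity.

**Lemma 9.** *Let $\bar u$ be an extremal with state $\bar y$ and adjoint variable $p=\rho\bar y$. Suppose that $\rho>0$ is Lipschitz continuous, that $\nabla\rho$ has compact support in $\Omega$, and that $|\nabla\rho|^2\le\rho$. Then $\bar u$ is the only relaxed minimiser.*

*Proof.* Let $v\in\hat U$, $y:=y_v$, $\delta y:=y-\bar y$ and $X:=\bar y\nabla y/y-\nabla\bar y$. We test the equation for $y$ with $\rho\bar y^2/(y+\epsilon)$ and complete the square in the gradient terms. Letting $\epsilon\downarrow0$, Fatou's lemma gives

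$$\int_\Omega v\rho\bar y^2dx\ge\int_\Omega\rho|X|^2+\tilde f\rho\frac{\bar y^2}{y}-\rho|\nabla\bar y|^2-\bar y\nabla\rho\cdot(X+\nabla\bar y)\,dx.$$

Subtracting the equation for $\bar y$ tested with $\rho\bar y$, we obtain

$$\int_\Omega(v-\bar u)\rho\bar y^2dx\ge\int_\Omega\rho|X|^2-\bar y\nabla\rho\cdot X-\tilde f\rho\frac{\bar y\,\delta y}{y}\,dx.$$

Testing the equation for $y$ with $\rho\bar y$, and that for $\bar y$ with $\rho y$, gives

$$-\int_\Omega(v-\bar u)\rho y\bar y\,dx=\int_\Omega y\nabla\rho\cdot X+\tilde f\rho\,\delta y\,dx.$$

The sum of the last two relations is

$$-\big(p(v-\bar u),\delta y\big)\ge\int_\Omega\rho|X|^2+\delta y\,\nabla\rho\cdot X+\tilde f\rho\frac{\delta y^2}{y}\,dx\ge-\tfrac14\|\delta y\|^2.$$

By (10), $\hat J(v)-\hat J(\bar u)\ge\frac14\|\delta y\|^2$. Since states are positive, $\delta y=0$ implies $v=\bar u$. □

### 4.4 Proof of Theorem 5

(i) There are at most countably many gaps. By Lemma 6, every relaxed minimiser has values in $K_0$.

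(ii) On the set where a relaxed minimiser lies in a gap of slope zero, we have $p=0$. The adjoint equation then gives $y=y_d$ almost everywhere on this set. Lemma 6, and Lemma 7 with $\mathcal K=\{y_u:u\in\hat U\}$, yield existence for a residual set of targets.

Now let $w_0$ lie in a gap of slope zero, and let $y_d$ be the state of the constant control $w_0$. Since $w_0$ minimises $\hat g$, this control is the only relaxed minimiser. Hence no optimal control exists.

(iii) Let $w_0$ lie in a gap of slope $c>0$. We construct an extremal that satisfies the hypotheses of Lemma 9 and equals $w_0$ near the maximum of its state.

For $u\in\hat U$, put $y_u^*:=\max y_u$. There is $\ell>0$ with $y_u^*\ge2\ell$ for all $u$. For $0<\delta\le\ell/3$, choose $\vartheta\in C^\infty(\mathbb R)$ with $0\le\vartheta'\le1$, $\vartheta(r)=r$ for $r\ge-\delta$, and $\vartheta(r)=-2\delta$ for $r\le-3\delta$. Define

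$$\rho_u:=\frac{c}{\big(y_u^*+\vartheta(y_u-y_u^*)\big)^2},\qquad O_u:=\{y_u>y_u^*-\delta\}.$$

Then $\rho_uy_u^2=c$ on the non-empty open set $O_u$. Further, $\rho_u$ has a positive lower bound independent of $u$ and $\delta$.

The gradient of $\rho_u$ is supported in $\{y_u\ge y_u^*-3\delta\}$, and $|\nabla\rho_u|\le2c\ell^{-3}|\nabla y_u|$. These sets lie in a fixed compact subset of $\Omega$. The states form a compact family in $C^1_{loc}$, and their gradients vanish at maximum points. Hence the supremum of $|\nabla y_u|$ over these sets tends to zero with $\delta$, uniformly in $u$. We fix $\delta$ so that $|\nabla\rho_u|^2\le\rho_u$ for all $u\in\hat U$.

Consider the set-valued map

$$\mathcal T(u):=\{v\in\hat U:\ \rho_uy_u^2\in\partial\hat g(v)\text{ a.e. in }\Omega,\ \ v=w_0\text{ a.e. in }O_u\}.$$

Its values are non-empty and convex. Its graph is weakly closed. Indeed, if $u_k\rightharpoonup u$, then $\rho_{u_k}y_{u_k}^2\to\rho_uy_u^2$ uniformly, and every compact subset of $O_u$ lies in $O_{u_k}$ for large $k$. The set $\hat U$ is convex and weakly compact, so the Kakutani–Fan–Glicksberg theorem [11] provides $\bar u\in\mathcal T(\bar u)$.

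Let $\bar y$ be the state of $\bar u$, let $p:=\rho_{\bar u}\bar y$, and define

$$y_d^*:=\bar y-L_{\bar u}p.$$

This function is bounded, because $\Delta\bar y$ is bounded and $\rho_{\bar u}$ is a smooth function of $\bar y$ that is constant outside a compact set. For this target, $p$ is the adjoint variable and $\bar u$ is an extremal with positive switching function. By Lemma 9, it is the only relaxed minimiser.

Suppose that there were targets $y_d^k\to y_d^*$ and PMP controls $u_k$ whose costs exceed the respective infima by $o(1)$. Every weak limit point of $(u_k)$ is a relaxed minimiser for $y_d^*$, so $u_k\rightharpoonup\bar u$. By Lemma 8, the convergence is strong. This is impossible, since $u_k$ has values in the closed set $K_0$, whereas $\bar u=w_0\notin K_0$ on $O_{\bar u}$. Hence $\gamma$ exists as claimed. As optimal controls are PMP controls, the proof is complete. □

**Remark 10.** The models P.1) and P.5) have the form $-\Delta y+d(y)=u$, and generic existence is elementary for them. On the set where a relaxed minimiser lies in a gap of slope $c$, we have $p=-c$. The adjoint equation gives $y_d=y+c\,d'(y)$ there, and Lemma 7 applies to each of the countably many slopes. Thus P.3) is the only one of the models P.1) to P.5) for which generic existence can fail.

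## 5 A discontinuous cost: a case study

We consider (2), (3) with $\tilde f$ as in A.4) and

$$K_U=[0,M],\qquad g(w)=\begin{cases}0&\text{if }w\le s,\\ \beta w&\text{if }w>s,\end{cases} \tag{11}$$

where $\beta>0$ and $M>s>0$. Here

$$\hat g(w)=c_M(w-s)_+,\qquad c_M:=\frac{\beta M}{M-s},\qquad K_0=[0,s]\cup\{M\}.$$

The benchmark P.3) in [3, Section 5.2] has the data

$$\Omega=(0,1)^2,\qquad\tilde f=10,\qquad s=20,\qquad\beta=10^{-3}, \tag{12}$$

together with $M=100$ and $y_d=\sin(2\pi x_1)\cos(2\pi x_2)$.

### 5.1 Large control bounds

For $M\ge s$, let $V(M)$ be the infimum of $J$ over controls with values in $[0,M]$. The function $V$ is non-increasing, and $V(s)$ is attained.

**Theorem 11.** *Let A.4) and (11) hold, and let $y_d\in L^\infty(\Omega)$. Exactly one of the following alternatives holds.*

*(a) $V(M)=V(s)$ for all $M$, so that a control with values in $[0,s]$ is optimal for all $M$.*

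*(b) For all sufficiently large $M$, no optimal control exists.*

*Proof.* The alternatives exclude each other. Suppose that optimal controls $u_k$ exist for a sequence $M_k\uparrow\infty$. We have to prove (a).

Put $V_k:=V(M_k)$ and $E_k:=\{u_k=M_k\}$. Then $u_k\le s$ outside $E_k$, and $\beta M_k|E_k|\le V(s)$. Up to null sets,

$$\{\varphi_k>c_{M_k}\}\subset E_k\subset\{\varphi_k\ge c_{M_k}\}. \tag{13}$$

Since $u_k\ge0$, the functions $y_k$ and $p_k$ are bounded in $H^1_0\cap L^\infty$. Hence $y_k\ge c_0>0$ on $\{\varphi_k\ge\beta\}$, and this set lies in a compact subset of $\Omega$.

Along a subsequence, $y_k\rightharpoonup\bar y$ in $H^1_0$. The non-negative functions $\mu_k:=u_ky_k=\tilde f+\Delta y_k$ then converge weakly in $H^{-1}$ to some $\mu$. The functions

$$\alpha_k:=(y_k-\bar y)_+,\qquad\gamma_k:=(\bar y-y_k)_+$$

converge weakly to zero in $H^1_0$. Testing the state equation with them gives

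$$\|\nabla\alpha_k\|^2+(\mu_k,\alpha_k)\to0,\qquad\|\nabla\gamma_k\|^2=(\mu_k,\gamma_k)+o(1). \tag{14}$$

We first show that $(\mu_k,\gamma_k)\to0$. For $j<k$, the function $\frac12(y_j+y_k)$ is the state of the relaxed control $(u_jy_j+u_ky_k)/(y_j+y_k)$, which has values in $[0,M_k]$. Its relaxed cost is at least $V_k$. The convexity of the tracking term and of $\hat g\le g$ therefore yields

$$\int_\Omega\big(g(u_k)-g(u_j)\big)\frac{y_j-y_k}{y_j+y_k}\,dx\le V_j-V_k.$$

The function $g(u_k)/(y_j+y_k)$ vanishes outside $E_k$. On $E_k$ it lies between two fixed positive multiples of $\mu_k$. The same holds with $j$ and $k$ interchanged. Separating positive and negative parts, we obtain

$$\int_{E_k}\mu_k(y_j-y_k)_+dx\le C\big[V_j-V_k+(\mu_k,\alpha_k+\gamma_j)+(\mu_j,\alpha_j+\gamma_k)\big].$$

Further, $\gamma_k\le(y_j-y_k)_++\gamma_j$, and $\mu_k$ is uniformly bounded outside $E_k$. Letting $k\to\infty$ with $j$ fixed gives

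$$\limsup_{k\to\infty}(\mu_k,\gamma_k)\le C\big[V_j-\lim_kV_k+\langle\mu,\gamma_j\rangle+(\mu_j,\alpha_j)\big].$$

The right-hand side tends to zero as $j\to\infty$. By (14), $y_k\to\bar y$ strongly in $H^1_0$. Since $|E_k|\to0$, it follows that $\|\nabla y_k\|_{L^2(E_k)}\to0$.

Testing $\Delta\varphi_k$ with $\min\{1,(\varphi_k-c_{M_k})_+/\epsilon\}$ and letting $\epsilon\downarrow0$ shows, in view of (13), that $\int_{E_k}\Delta\varphi_k\,dx\le0$. We integrate (9) over $E_k$ and obtain

$$2\beta M_k|E_k|\le\int_{E_k}R_k\,dx\le C|E_k|+2\|\nabla y_k\|_{L^2(E_k)}\|\nabla p_k\|\to0.$$

Finally, let $\tilde y_k$ be the state of $\min(u_k,s)$. Testing the difference of the state equations with $\tilde y_k-y_k$ gives

$$\|\nabla(\tilde y_k-y_k)\|^2\le CM_k|E_k|\to0.$$

Thus $V(s)\le V_k+o(1)$. As $V$ is non-increasing, (a) follows. □

**Example 12.** For the data (12) and the target $y_d=\sin(2\pi x_1)\cos(2\pi x_2)$ of [3], alternative (b) holds.

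Otherwise, a control $0\le u\le20$ would be optimal for all $M$. Its switching function would satisfy $\varphi\le c_M$ for all $M$, and hence $\varphi\le10^{-3}$. Define

$$S:=\sin(\pi x_1)\sin(\pi x_2),\qquad\Theta:=\frac{x_1(1-x_1)}2-\frac{\sin(\pi x_1)\cosh\big(\pi(x_2-\frac12)\big)}{8\cosh(\pi/2)}.$$

Then $-\Delta\Theta=1$ and $0\le\Theta\le0.08$ on $\overline\Omega$. Since $2\pi^2+20\le40$, comparison gives

$$S/4\le y\le10\,\Theta\le0.8.$$

From $y-y_d\le0.18\tilde f$ we obtain $p\le0.18\,y$. Together with $yp\le10^{-3}$, this gives $up\le20\sqrt{0.00018}<0.27$. Thus $-\Delta p\ge S/4-y_d-0.27$, and by comparison

$$p\ge\frac{S}{8\pi^2}+\frac{\sin(2\pi x_1)}{8\pi^2}\left(\frac{\cosh\big(2\pi(x_2-\frac12)\big)}{\cosh\pi}-\cos(2\pi x_2)\right)-0.27\,\Theta.$$

At the point $(\frac14,\frac12)$ this yields $p\ge0.0089+0.0137-0.0160=0.0066$, while $y\ge0.176$. Hence the continuous function $\varphi$ exceeds $10^{-3}$ there, a contradiction.

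The argument does not quantify the threshold for $M$. In particular, we do not decide the case $M=100$ for this target.

### 5.2 Targets without any PMP control

**Theorem 13.** *For (11), (12) and $M=100$, there is a non-empty open set of targets in $L^2(\Omega)$ for which no PMP control exists.*

*Proof.* Let $\bar y$ minimise

$$\int_\Omega\tfrac12|\nabla y|^2+10y^2-10y\,dx$$

over $y\in H^1_0(\Omega)$ with $y\le\frac15$, and put $A:=\{\bar y=\frac15\}$. By the regularity theory of the obstacle problem [14], $\bar y\in H^2_{loc}(\Omega)$. Thus $\bar y$ is the state of the control $\bar u$ that equals $50$ on $A$ and $20$ elsewhere.

The set $A$ has positive measure. Otherwise $\bar u\equiv20$, and testing with the normalised eigenfunction $2S$ would give

$$\|\bar y\|\ge\frac{80}{\pi^2(2\pi^2+20)}>\frac15.$$

Put $y_d^*:=\bar y-\frac5{16}$, which is negative. The adjoint variable is then $\bar y/32$. Hence $0<\varphi=\bar y^2/32\le\frac1{800}=c_{100}$, with equality on $A$. So $\bar u$ is an extremal, and by Lemma 9 it is the only relaxed minimiser.

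We show that $\bar u$ is also the only extremal. Let $u$ be an extremal for $y_d^*$, let $v\in\hat U$, and put $u_r:=(1-r)u+rv$ and $W:=y_u^{1-r}y_v^r$ for $0<r<1$. Direct calculation and the inequality of the arithmetic and geometric means give

$$L_{u_r}W=\tilde fW\Big(\frac{1-r}{y_u}+\frac r{y_v}\Big)+r(1-r)W\Big|\nabla\log\frac{y_v}{y_u}\Big|^2\ge\tilde f.$$

By the maximum principle, $y_{u_r}\le W\le(1-r)y_u+ry_v$. Letting $r\downarrow0$, we find

$$-L_u^{-1}\big((v-u)y_u\big)\le y_v-y_u.$$

We multiply by $y_u-y_d^*\ge0$ and integrate. With $\varphi$ now belonging to $u$, this gives

$$\hat J(v)-\hat J(u)\ge\int_\Omega\hat g(v)-\hat g(u)-\varphi(v-u)\,dx\ge0.$$

Thus $u$ is a relaxed minimiser, and $u=\bar u$.

If there were PMP controls $u_k$ for targets $y_d^k\to y_d^*$, Lemma 8 would give first $u_k\rightharpoonup\bar u$ and then $u_k\to\bar u$ in $L^2(\Omega)$. This is impossible, because $u_k$ has values in $[0,20]\cup\{100\}$ and $\bar u=50$ on $A$. □

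For these targets, neither the SQH scheme nor any other method can converge to a PMP control. In particular, whenever the hypotheses of [3, Theorem 6] hold, the SQH iterates have no strong accumulation point.

## Conclusion

The existence of optimal controls was studied for bounded, lower semi-continuous control costs on compact sets. For scalar semilinear parabolic tracking problems under A.1) to A.3), an optimal control satisfying the PMP exists for a residual set of targets, however the control enters the nonlinearity. For the bilinear elliptic problem under A.4), the signs of the slopes of the gaps decide between existence for all targets, generic existence, and non-existence on an open set. The expectation expressed in [3, Appendix C] thus holds generically for the models P.1), P.2), P.4) and P.5), and it fails on an open set of targets for P.3).

## A Proof of Lemma 3

We write $|\cdot|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Omega)$, and $P(t)$ for the contraction semigroup generated by $D\Delta$. Put $y:=y_\nu$ and $\delta y:=y_{\nu_\sigma}-y$. We decompose

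$$\delta y=\zeta+\eta,\qquad\zeta:=\mathcal S(h_\sigma a),\qquad\eta:=\mathcal Sr,$$

where $r:=f(\cdot,y+\delta y,\nu_\sigma)-f(\cdot,y,\nu_\sigma)$. Since $|r|\le C|\delta y|$, Gronwall's inequality gives

$$\|\delta y\|+\|r\|\le C\|\zeta\|. \tag{15}$$

Further, $\zeta=\sum_j\sigma_j\zeta_j$ with $\zeta_j:=\mathcal S(h_ja)$.

Let $\lambda_j(t):=\int_0^th_j$. This function is supported in $\overline{I_j}$ and satisfies

$$0\le\lambda_j\le\tau,\qquad\int h_j\lambda_j\,dt=0,\qquad\int k_j\lambda_j\,dt=c_*\tau^2.$$

Let $a_j$ be the time average of $a$ over $I_j$. With the seminorm $\omega_\tau(v):=\sup_{0\le t\le\tau}|P(t)v-v|_2$, define

$$\epsilon_j:=\frac1\tau\int_{I_j}|a(t)-a_j|_2+\omega_\tau(a(t))\,dt.$$

Piecewise averages converge in $L^2(Q)$, and $\omega_\tau(v)\le2|v|_2$ tends to zero with $\tau$. Therefore $\sum_j\tau\epsilon_j^2\to0$, and hence also $\sum_j\tau\epsilon_j\to0$. Duhamel's formula gives

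$$|\zeta_j(t)-\lambda_j(t)a_j|_2\le\tau\epsilon_j\quad\text{for all }t\in[0,T]. \tag{16}$$

For $t>t_{j+1}$, this follows from the estimate at $t_{j+1}$ by contractivity.

Since $\mathbb E\,\sigma_i\sigma_j=0$ for $i\ne j$, and $a$ is bounded, (16) yields

$$\mathbb E\|\zeta\|^2=\sum_j\|\zeta_j\|^2\le C\sum_j(\tau^3+\tau^2\epsilon_j^2)=o(\tau).$$

By (15),

$$\mathbb E\|\delta y\|^2=o(\tau),\qquad\mathbb E\|r\|=o(1). \tag{17}$$

We now apply (6) with $h_\sigma\mu$ in place of $\mu$. The first integral is linear in $\sigma$ and has average zero. The remainder has average $o(\tau)$ by (17). It remains to estimate $\mathbb E(h_\sigma b,\zeta+\eta)$, where $b:=p\,\partial_yf(\cdot,y,\mu)$ is bounded.

Let $b_j$ be the time average of $b$ over $I_j$. By (16) and $\int h_j\lambda_j\,dt=0$,

$$\mathbb E(h_\sigma b,\zeta)=\sum_j\int_{I_j}h_j\langle b,\zeta_j\rangle\,dt=\sum_j\int_{I_j}h_j\lambda_j\langle b-b_j,a_j\rangle\,dt+O\Big(\tau\sum_j\tau\epsilon_j\Big)=o(\tau).$$

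The function $\eta(t_j)$ depends only on $\sigma_0,\dots,\sigma_{j-1}$. Hence, by Poincaré's inequality on each $I_j$, (5) and (17),

$$|\mathbb E(h_\sigma b,\eta)|=\Big|\mathbb E\sum_j\sigma_j\int_{I_j}h_j\langle b,\eta(t)-\eta(t_j)\rangle\,dt\Big|\le C\tau\,\mathbb E\|\partial_t\eta\|=o(\tau).$$

This proves the first assertion.

For the second, (7) and (17) give $\mathbb E(k_\sigma e,\eta)=o(\tau)$, and (16) gives

$$\mathbb E(k_\sigma e,\zeta)=\sum_j\int_{I_j}k_j\langle e,\zeta_j\rangle\,dt=c_*\tau^2\sum_j\langle e,a_j\rangle+o(\tau)=c_*\tau\,(e,a)+o(\tau).\qquad\square$$
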